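# Partition-based ultrahigh-dimensional screening with arbitrary data-driven partitions

Claude

*Autonomous unpublished manuscript*

## Summary

Partition-based screening fits a generalized linear model within each group of covariates and retains the large coefficients. Its sure screening theorem covers partitions that are fixed or consistently estimated. We prove a version that holds for all partitions simultaneously, so that the grouping may depend on the data in any way. Suppose that the response and the groups of at most $m$ covariates are sub-Gaussian, that within-group eigenvalues are bounded below, that the variance function is bounded and Lipschitz, and that the linear predictor has a bounded second moment. Then the screening statistics have uniform error of order at most

$$
\left\{\frac{m\log(e\Lambda)+\log p}{n}\right\}^{1/2}+\frac{m\log p}{n},
$$

where $\Lambda$ is the largest eigenvalue of the covariance matrix. Earlier uniform bounds for general correlated designs have order $(m\log p/n)^{1/2}$. Sure screening follows whenever this error is below the signal level and the realized partition meets the usual within-group signal condition. Under mild growth restrictions, Gaussian examples show that no term can be improved. For lattice covariates that are linearly predictable from their neighbours, we also find the order of the group size at which randomized spatial partitions make the within-group signal condition unnecessary.

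**Keywords:** Data-driven partition; Generalized linear model; Metric entropy; Spatial partition; Sure screening.

## 1. Introduction

When the number of covariates $p$ grows exponentially with the sample size $n$, model selection is usually preceded by screening. Marginal screening (Fan & Lv, 2008; Fan & Song, 2010) misses an active covariate whose effect is cancelled by correlated covariates. Remedies adjust for a known set of variables (Barut et al., 2016) or for variables chosen from the sample correlations (Cho & Fryzlewicz, 2012; He et al., 2019).

Kang et al. (2017) proposed dividing the covariates into groups and fitting one model per group. Their main result, Theorem 3, gives uniform convergence and sure screening for a fixed partition in which every active covariate has a within-group signal of order $n^{-\kappa}$, with $\kappa<1/2$. Their Theorem 5 transfers this to a partition $\hat{\mathcal G}$ computed from the data, provided that $\operatorname{pr}(\hat{\mathcal G}=\mathcal G)\to1$ for a nonrandom $\mathcal G$.

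A simple example shows how restrictive this is. In their third simulation setting, the covariates form exchangeable blocks of size 100, while the recommended group size is about $n^{1/2}\approx14$. Suppose that $\mathcal G$ places two members of a block together and a third elsewhere. Exchanging the third with one of the first two gives a different partition, which any label-equivariant clustering of the covariates selects equally often. Hence $\operatorname{pr}(\hat{\mathcal G}=\mathcal G)\le1/2$ at every sample size.

What is needed is an error bound that is uniform over all groups of size at most $m$. The closest results come from post-selection inference (Berk et al., 2013). Kuchibhotla et al. (2023) obtained the Euclidean rate $\{m\log(ep/m)/n\}^{1/2}$ and a uniform linear expansion for least squares, and Kuchibhotla (2018) treated smooth M-estimators. For Gaussian regression conditional on the design, Bachoc et al. (2018) obtained the coordinatewise rate

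$$
(\log p/n)^{1/2}+\delta\{m\log(ep/m)/n\}^{1/2},
$$

where $\delta$ is a restricted isometry constant. This improves on the Euclidean rate only when $\delta\to0$. For covariates with nonvanishing correlations and $m^2\le p$, these bounds require $m\log p=o(n^{1-2\kappa})$ for screening.

We show that $m\log p$ in the leading term can be replaced by $m\log(e\Lambda)+\log p$, in generalized linear models and without near-orthogonality. Although about $p^{m-1}$ groups contain a given covariate, their population fits can be approximated to accuracy $\eta$ by a list of length $(e\Lambda/\eta)^{cm}$, whatever the value of $p$. Section 3 states this fact and the resulting screening theorem, under tail and eigenvalue conditions on the candidate groups. Section 4 gives a matching lower bound for the sub-Gaussian case and studies when spatial partitions remove the need for a within-group signal condition. Proofs are in the Appendix.

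## 2. Partition-based variable screening

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has mean zero and covariance matrix $\Sigma$ with unit diagonal. The response follows a canonical generalized linear model with cumulant function $b$, so that

$$
E(Y\mid X)=b'(\theta^*),\qquad \theta^*=\beta_0+X^{\mathrm T}\beta .
$$

The active set is $\mathcal M=\{j:\beta_j\ne0\}$, and $E_n$ denotes the sample mean.

For $C\subset\{1,\dots,p\}$, let $V_C$ be the space of affine functions of $(X_j:j\in C)$. For $u\in V_C$, write $u_j$ for the coefficient of $X_j$. Define

$$
\hat\theta_C=\arg\min_{\theta\in V_C}E_n\{b(\theta)-Y\theta\},\qquad
\bar\theta_C=\arg\min_{\theta\in V_C}E\{b(\theta)-Y\theta\},
$$

and denote their coefficients by $\hat\beta_j(C)$ and $\bar\beta_j(C)$.

Given partitions $\mathcal G_1,\dots,\mathcal G_K$, let $C_k(j)$ be the group of $\mathcal G_k$ containing $j$. The selected set is

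$$
\hat{\mathcal M}_\gamma=\Big\{j:\max_{k\le K}|\hat\beta_j\{C_k(j)\}|\ge\gamma\Big\}.\tag{1}
$$

This is the procedure of Kang et al. (2017) when $K=1$, and their combined procedure when $K>1$.

## 3. Sure screening properties

For a random variable $\xi$, put $\|\xi\|_q=(E|\xi|^q)^{1/q}$, $\|\xi\|=\|\xi\|_2$ and $\|\xi\|_{[\alpha]}=\sup_{q\ge1}q^{-1/\alpha}\|\xi\|_q$. The last norm describes tails of order $\exp(-t^\alpha)$. For a vector, $\|\cdot\|$ is the Euclidean norm. Let $\Lambda=\lambda_{\max}(\Sigma)\ge1$.

Let $\mathcal C$ be a nonrandom family of candidate groups, each of size at most $m$, and put $H=\log|\mathcal C|$. A *$\mathcal C$-partition* is one whose groups all belong to $\mathcal C$. One fixed partition has $H\le\log p$, and the family of all groups of size at most $m$ has $H\le m\log p$.

Fix $\alpha\in(0,2]$, $\kappa\in(0,1/2)$ and positive constants $L,B,\phi$.

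**Condition 1.** The function $b''$ is $L$-Lipschitz, and $0<b''\le L$.

**Condition 2.** We have $\|\theta^*\|\le B$ and $\|Y\|_{[\alpha]}\le B$.

**Condition 3.** For each $C\in\mathcal C$, $\lambda_{\min}(\Sigma_{CC})\ge\phi$, and $\|u\|_{[\alpha]}\le B\|u\|$ for all $u\in V_C$.

Linear and logistic regression satisfy Condition 1. The norm comparison in Condition 3 holds with $\alpha=2$ for every Gaussian design. For bounded $m$, Condition 3 follows from the marginal tail and curvature assumptions customary in screening (Fan & Song, 2010; Barut et al., 2016). For growing $m$, it is stronger than a marginal tail assumption.

Throughout, $c$ denotes a positive constant, possibly different at each occurrence, that depends only on $b,L,B,\phi$ and $\alpha$. In particular, it does not depend on $\Lambda$.

We first consider the population fits. The within-group signal of covariate $j\in C$ is

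$$
\Gamma_j(C)=E\big[X_j\{b'(\bar\theta_C)-b'(\bar\theta_{C\setminus\{j\}})\}\big].
$$

The signal condition is that, for a constant $c_0>0$,

$$
\min_{j\in\mathcal M}\max_{k\le K}|\Gamma_j\{C_k(j)\}|\ge c_0n^{-\kappa}.\tag{2}
$$

For $K=1$, this is Condition 1 of Kang et al. (2017).

For a $\mathcal C$-partition $\mathcal G$, let $\Sigma_{\mathcal G}$ be the corresponding block-diagonal part of $\Sigma$, and put $\Lambda(\mathcal G)=\lambda_{\max}(\Sigma_{\mathcal G}^{-1/2}\Sigma\Sigma_{\mathcal G}^{-1/2})$. Then $\Lambda(\mathcal G)\le\Lambda/\phi$, and $\Lambda(\mathcal G)=1$ if different groups are uncorrelated.

**Lemma 1.** *Under Conditions 1–3, there are positive constants $R,\nu,c_1$ with the following properties.*

*(i) For $A\subset C\in\mathcal C$, the fit $\bar\theta_A$ exists, is unique and satisfies $\|\bar\theta_A\|\le R$. Moreover, $E\{b''(\theta)u^2\}\ge\nu\|u\|^2$ for all $u\in V_C$ and all random variables $\theta$ with $\|\theta\|\le R+1$.*

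*(ii) For $j\in C\in\mathcal C$, $|\Gamma_j(C)|/c_1\le|\bar\beta_j(C)|\le c_1|\Gamma_j(C)|$.*

*(iii) For every $\mathcal C$-partition $\mathcal G$, $\sum_{C\in\mathcal G}\sum_{j\in C}\bar\beta_j(C)^2\le c_1\Lambda(\mathcal G)$.*

The influence function of $\hat\beta_j(C)$ is $\psi_{C,j}=w_{C,j}\{Y-b'(\bar\theta_C)\}$, where $w_{C,j}\in V_C$ is defined by

$$
E\{b''(\bar\theta_C)w_{C,j}u\}=u_j\qquad(u\in V_C).\tag{3}
$$

The next result shows that these functions have an entropy bound free of $p$.

**Theorem 1.** *Assume Conditions 1–3, and fix $j$ and $\eta\in(0,1]$. To each $C\in\mathcal C$ containing $j$ one can assign a pair $(\theta'_C,w'_C)\in V_C\times V_C$ such that*

$$
\|\theta'_C-\bar\theta_C\|+\|w'_C-w_{C,j}\|\le\eta,
$$

*using at most $(e\Lambda/\eta)^{cm}$ distinct pairs.*

For a nonempty set $T\subset\{1,\dots,p\}$ and $t\ge1$, define

$$
\varepsilon(T,t)=\left[\frac{\min\{H,\ m\log(e\Lambda)\}+\log|T|+t}{n}\right]^{1/2}+\frac{(m+H+t)^{2/\alpha}}{n}.
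$$

Our main result is as follows.

**Theorem 2.** *Under Conditions 1–3, there is a constant $c_2$ such that, whenever $(m+H+t)^{2/\alpha}\le n/c_2$, the following statements hold on one event of probability at least $1-3e^{-t}$.*

*(i) The fit $\hat\theta_C$ exists for every $C\in\mathcal C$, and*

$$
\max_{C\in\mathcal C}\ \max_{j\in C\cap T}|\hat\beta_j(C)-\bar\beta_j(C)|\le c_2\,\varepsilon(T,t).
$$

*(ii) If $\mathcal M\subset T$ and $\gamma+c_2\varepsilon(T,t)\le c_0n^{-\kappa}/c_1$, then $\mathcal M\subset\hat{\mathcal M}_\gamma$ for every collection of $\mathcal C$-partitions satisfying (2).*

*(iii) If $T=\{1,\dots,p\}$ and $\gamma\ge2c_2\varepsilon(T,t)$, then every collection of $\mathcal C$-partitions satisfies*

$$
|\hat{\mathcal M}_\gamma|\le4c_1\gamma^{-2}\sum_{k=1}^K\Lambda(\mathcal G_k).
$$

The event does not depend on the partitions, which may therefore be chosen after inspecting both the covariates and the response. Part (iii) needs no counterpart of Condition 6 of Kang et al. (2017).

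For comparison, take a fixed partition with bounded group sizes. Theorem 2 then allows $\log p=o(n^a)$ with $a=\min\{1-2\kappa,\ \alpha(1-\kappa)/2\}$. Their exponent for logistic regression is the smaller number $(1-2\kappa)\alpha/(\alpha+2)$.

## 4. Extensions of partition-based screening

### 4.1. Arbitrary data-driven partitions

Take $H\le m\log p$ in Theorem 2 and let $t\to\infty$ slowly. This gives the following result.

**Corollary 1.** *Suppose that Conditions 1–3 hold with $\alpha=2$ for all groups of size at most $m$, and that*

$$
\log p=o(n^{1-2\kappa}),\qquad m\log(e\Lambda)=o(n^{1-2\kappa}),\qquad m\log p=o(n^{1-\kappa}).\tag{4}
$$

*Let $\gamma=c_3n^{-\kappa}$ with $0<c_3<c_0/c_1$. For any data-dependent partitions with groups of size at most $m$,*

$$
\operatorname{pr}(\mathcal M\subset\hat{\mathcal M}_\gamma)\ge\operatorname{pr}\{\text{the partitions satisfy (2)}\}-o(1),
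$$

*and $|\hat{\mathcal M}_\gamma|=O(K\Lambda n^{2\kappa})$ with probability tending to one.*

Relative to the requirement $m\log p=o(n^{1-2\kappa})$, the admissible group size is multiplied by $\min\{n^\kappa,\ \log p/\log(e\Lambda)\}$. For example, let $m=n^{1/2}$ and $\kappa=1/5$, and let $\Lambda$ grow at most polynomially in $n$. The earlier bounds allow $\log p=o(n^{1/10})$, whereas (4) allows $\log p=o(n^{3/10})$.

The next theorem shows that the rate is sharp.

**Theorem 3.** *Suppose that $m\to\infty$, $m^2\le p$ and $m\log p=o(n)$. Let $\Lambda_n\ge3$ satisfy $m\Lambda_n=o(p)$, and put*

$$
\varepsilon_n=\{(m\log\Lambda_n+\log p)/n\}^{1/2}+(m\log p)/n .
$$

*There are Gaussian designs with $\Lambda\le\Lambda_n$, and with $\lambda_{\min}(\Sigma_{CC})\ge1/2$ whenever $|C|\le m$, for which the model*

$$
Y=n^{-\kappa}X_1+X_2+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }X,
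$$

*has the following properties.*

*(i) Every partition with groups of size at most $m$ satisfies (2) with $c_0=1/2$.*

*(ii) With probability tending to one, $\max_{|C|\le m}\max_{j\in C}|\hat\beta_j(C)-\bar\beta_j(C)|\ge\varepsilon_n/c$.*

*(iii) If $\log p=o(n^{1-2\kappa})$ and $n^\kappa\varepsilon_n\to\infty$, there is a partition with groups of size at most $m$, computed from the sample covariance matrix of the covariates alone, such that $\operatorname{pr}(\mathcal M\subset\hat{\mathcal M}_\gamma)\to0$ for every $\gamma=c_3n^{-\kappa}$ with $c_3>0$.*

Thus the last two requirements in (4) cannot be relaxed in order of magnitude, even for grouping rules that never see the response.

### 4.2. Spatial partitions without the signal condition

Requirement (2) is hard to verify. Spatial structure allows it to be replaced by a lower bound on the true coefficients.

Index the covariates by $\{1,\dots,N\}^d$, where $d$ is fixed and $p=N^d$. In this subsection and its proofs, constants may also depend on $d$. Let $\mathcal B(j)$ be the set of sites within maximum-norm distance $r$ of $j$, where $r\ge3$ is an integer. Write $X_{-j}$ for all covariates other than $X_j$.

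**Condition 4.** Uniformly in $j$, $\|X_j-E(X_j\mid X_{-j})\|^2\ge\phi$, and $E(X_j\mid X_{-j})$ is at $L_2$-distance $o(n^{-\kappa})$ from $V_{\mathcal B(j)\setminus\{j\}}$.

**Condition 5.** We have $|\mathcal M|\le s$, where $s\ge1$, and $\min_{j\in\mathcal M}|\beta_j|\ge n^{-\kappa}$.

Gaussian Markov random fields of range $r$ with conditional variances bounded below satisfy Condition 4. Adjustment for a Markov neighbourhood is the idea behind the regression method of Liang et al. (2022). A partition, however, cuts the neighbourhoods of sites near its boundaries. For $K\le d$ partitions, the group size needed to overcome this is of order

$$
m^*=r^d s^{(d+1-K)/K}.
$$

A *spatial scheme* is a distribution on $K$-tuples of partitions with groups of size at most $m$. It is specified without knowledge of $(\Sigma,\beta)$ and sampled independently of the data.

**Theorem 4.** *Let $1\le K\le d$, $\log p=o(n^{1-2\kappa})$, $m=o(n^{1-\kappa})$ and $\gamma=c_3n^{-\kappa}$.*

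*(i) If $m/m^*\to\infty$, there is a spatial scheme with the following property. Suppose that Conditions 1–5 hold with $\alpha=2$ for all groups of size at most $m$, and that $c_3>0$ is sufficiently small. Then $\operatorname{pr}(\mathcal M\subset\hat{\mathcal M}_\gamma)\to1$. If the maximum in (1) is restricted to those $k$ with $\mathcal B(j)\subset C_k(j)$, an empty maximum being zero, then the selected set equals $\mathcal M$ with probability tending to one.*

*(ii) Suppose that $m/m^*\to0$, $s\to\infty$, $s\le n^{2\kappa}$, $r\le n$ and $\log p/\log n\to\infty$. For every spatial scheme, in both linear and logistic regression, there is a model satisfying Conditions 1–5 with $\alpha=2$ such that $\operatorname{pr}(\mathcal M\subset\hat{\mathcal M}_\gamma)\to0$ for every $c_3>0$. Its design is Gaussian, with all eigenvalues in $[1/2,3/2]$.*

For three-dimensional images, one, two and three partitions thus have critical group sizes $r^3s^3$, $r^3s$ and $r^3s^{1/3}$.

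## 5. Discussion

Choosing the partition from the data has two costs. One is $\{m\log(e\Lambda)/n\}^{1/2}$ and reflects population correlation. The other is $(m\log p)/n$ and reflects spurious sample correlation. When these costs and $(\log p/n)^{1/2}$ are below the signal level, neither a limiting partition nor sample splitting is needed.

The results have limits. Outside the setting of § 4.2, the realized partitions must still satisfy (2). The lower bounds concern procedure (1), and are not minimax bounds over all screening methods. We do not claim that the second term of $\varepsilon(T,t)$ is sharp when $\alpha<2$. Finally, Condition 1 excludes Poisson regression, as does the Lipschitz condition of Kang et al. (2017).

## Appendix

### A.1. Proof of Lemma 1

Condition 3 gives $\|u\|^2\ge\phi\sum_{j\in C}u_j^2$ and $\|u\|_4\le B_4\|u\|$ on $V_C$, where $B_4=4^{1/\alpha}B$.

(i) Suppose that $\|u\|_4\le a\|u\|$ and $\|\theta\|\le R'$. By the Cauchy–Schwarz and Markov inequalities, $E\{u^21(|\theta|>2a^2R')\}\le\|u\|^2/2$. Hence

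$$
E\{b''(\theta)u^2\}\ge\tfrac12\|u\|^2\min_{|x|\le2a^2R'}b''(x).\tag{A1}
$$

This proves the curvature assertion once $R$ has been found.

Put $F(\theta)=E\{b(\theta)-Y\theta\}$ and $\Delta(x,y)=b(x)-b(y)-b'(y)(x-y)\ge0$. For $\theta\in V_C$,

$$
F(\theta)-F(\theta^*)=E\Delta(\theta,\theta^*),\qquad F(0)-F(\theta^*)\le LB^2/2.
$$

Let $\tau=2BB_4^2$ and $a_\tau=\min_{|x|\le\tau+1}b''(x)$. If $|y|\le\tau$, then $\Delta(x,y)\ge a_\tau(|x|-\tau-1)$. Hölder's inequality gives $E|\theta|\ge\|\theta\|/B_4^2$, and also $E\{|\theta|1(|\theta^*|>\tau)\}\le\|\theta\|B/\tau$. Therefore

$$
F(\theta)-F(\theta^*)\ge a_\tau\{\|\theta\|/(2B_4^2)-\tau-1\}.
$$

So $\{\theta\in V_C:F(\theta)\le F(0)\}$ lies in a ball of constant radius $R$. Continuity and strict convexity give existence and uniqueness. The score equations are

$$
E[u\{Y-b'(\bar\theta_A)\}]=0\qquad(u\in V_A).\tag{A2}
$$

(ii) Let $v=\bar\theta_C-\bar\theta_{C\setminus\{j\}}$. By (i) and (A2),

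$$
\nu\|v\|^2\le E[v\{b'(\bar\theta_C)-b'(\bar\theta_{C\setminus\{j\}})\}]=\bar\beta_j(C)\Gamma_j(C).
$$

Both inequalities follow, because $\|v\|\ge|\Gamma_j(C)|/L$ and $\|v\|^2\ge\phi\bar\beta_j(C)^2$.

(iii) We adapt the sum-of-squares argument of Fan & Song (2010). Put $v_C=\bar\theta_C-\bar\theta_\emptyset$ and $S=\sum_{C\in\mathcal G}\|v_C\|^2$. Since $b'(\bar\theta_\emptyset)=EY$, part (i) and (A2) give

$$
\nu S\le\operatorname{cov}\Big(\sum_{C\in\mathcal G}v_C,\ Y\Big)\le\{\Lambda(\mathcal G)S\}^{1/2}\|Y\|.
$$

The sum of squared coefficients is at most $S/\phi\le c\Lambda(\mathcal G)$. ∎

### A.2. Proof of Theorem 1

We describe each group by a short record of a greedy search inside it. The counting resembles the fingerprint argument of Kleitman & Winston (1982). The descent inequality is standard in greedy subset selection (Elenberg et al., 2018).

Let $Q$ be either $F$, or the quadratic

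$$
Q_\theta(u)=\tfrac12E\{b''(\theta)u^2\}-u_j
$$

for a fixed $\theta$ with $\|\theta\|\le R$. For $j\in A\subset C\in\mathcal C$, let $u^A$ minimize $Q$ over $V_A$.

*Claim.* There is a map $C\mapsto A(C)$, with $j\in A(C)\subset C$, that takes at most $(c\Lambda^2/\eta^4)^m$ values and satisfies $\|u^{A(C)}-u^C\|\le c\eta$.

*Step 1: gradients.* In both cases $\|u^A\|\le c$, and the values $Q(u^A)$ lie in an interval of length $c$. For $F$, this was shown in § A.1. For $Q_\theta$, it follows from $Q_\theta(0)=0$ and $Q_\theta(u)\ge\nu\|u\|^2/2-\phi^{-1/2}\|u\|$.

Let $e_A=b'(u^A)-Y$ in the first case and $e_A=b''(\theta)u^A$ in the second. Define $g_k(A)=E(e_AX_k)$ for $k\notin A$, and $g_k(A)=0$ for $k\in A$. The derivative of $Q$ at $u^A$ vanishes on $V_A$, which contains $X_j$. Its value in a direction $v\in V_C$ is therefore $\sum_{k\in C}g_k(A)v_k$. Also,

$$
\|g(A)\|^2=E\{e_A\,g(A)^{\mathrm T}X\}\le\|e_A\|\Lambda^{1/2}\|g(A)\|,
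$$

so $\|g(A)\|^2\le c\Lambda$. Consequently the pool

$$
P(A)=\{k:g_k(A)^2>\eta^2/m\}
$$

has at most $c\Lambda m/\eta^2$ members. It depends on $A$ but not on $C$.

*Step 2: the search.* Start from $A=\{j\}$. Stop if $\sum_{k\in C}g_k(A)^2\le2\eta^2$. Otherwise replace $A$ by $A\cup\{C\cap P(A)\}$ and repeat.

At termination, Lemma 1(i) applied to $v=u^C-u^A$ gives

$$
0\ge Q(u^C)-Q(u^A)\ge-(2/\phi)^{1/2}\eta\|v\|+\nu\|v\|^2/2,
$$

so $\|v\|\le c\eta$.

If the search does not stop, then $S=\sum_{k\in C\cap P(A)}g_k(A)^2>\eta^2$, because the other members of $C$ contribute at most $\eta^2$. Take

$$
v=-(L\Lambda)^{-1}\sum_{k\in C\cap P(A)}g_k(A)X_k .
$$

Since $b''\le L$ and $\|v\|^2\le S/(L^2\Lambda)$,

$$
Q(u^A+v)-Q(u^A)\le-\frac{S}{L\Lambda}+\frac L2\|v\|^2\le-\frac{\eta^2}{2L\Lambda}.
$$

Each step thus lowers the minimum of $Q$ by at least $\eta^2/(2L\Lambda)$, and there are at most $c\Lambda/\eta^2$ steps.

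*Step 3: counting.* Choose an integer $1\le J\le c\Lambda/\eta^2$ such that there are at most $J$ steps and every pool has at most $Jm$ members. For each added index, record the step at which it was added and its rank, in increasing order of index, in that step's pool. The record is a subset of size at most $m$ of a fixed set of size $J^2m$.

The record determines the successive sets $A$, because each set determines the next pool. There are at most $(eJ^2)^m$ records, which proves the claim.

*Step 4: conclusion.* Apply the claim with $Q=F$, and set $\theta'_C=\bar\theta_{A(C)}$. For each resulting value $\theta'$, apply the claim with $Q=Q_{\theta'}$. This gives $w'_C\in V_C$ within $c\eta$ of the minimizer $w''_C$ of $Q_{\theta'_C}$ on $V_C$. For $v=w''_C-w_{C,j}$, the first-order condition for $w''_C$ and (3) yield

$$
\nu\|v\|^2\le E[\{b''(\bar\theta_C)-b''(\theta'_C)\}w_{C,j}v]
\le L\|\bar\theta_C-\theta'_C\|\,\|w_{C,j}\|_4\|v\|_4\le c\eta\|v\|.
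$$

Here $\|w_{C,j}\|\le c$ by Step 1, since $w_{C,j}$ minimizes $Q_{\bar\theta_C}$ on $V_C$. The total error is at most $c\eta$, and at most $(c\Lambda^2/\eta^4)^{2m}$ pairs are used. Rescaling $\eta$ completes the proof. ∎

### A.3. Proof of Theorem 2

Put $\rho(x)=(x/n)^{1/2}+x^{2/\alpha}/n$. We use Theorem 3.1 of Kuchibhotla & Chakrabortty (2022), with equal weights and tail exponent $\alpha/2\le1$. By the equivalence of moment and Orlicz norms, it states that

$$
\operatorname{pr}\{|(E_n-E)f|>c\|f\|_{[\alpha/2]}\rho(x)\}\le2e^{-x}\qquad(x>0).\tag{A3}
$$

**Lemma A1.** *Let $\mathcal F$ be a countable class, $D\ge0$ and $t\ge1$. Suppose that each $f\in\mathcal F$ has approximations $f_0=0,f_1,f_2,\dots$ with $\|f-f_k\|_{[\alpha/2]}\le a2^{-k}$, and that $f_k$ takes at most $e^{kD}$ values as $f$ varies. Then, with probability at least $1-e^{-t}$,*

$$
\sup_{f\in\mathcal F}|(E_n-E)f|\le ca\,\rho(D+t).
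$$

*Proof.* This is the usual chaining argument. There are at most $e^{2kD}$ increments $f_k-f_{k-1}$, each of norm at most $3a2^{-k}$. Apply (A3) to them with $x_k=2kD+2k+t\le3k(D+t)$. The failure probabilities sum to at most $2e^{-t}/(e^2-1)$. The bounds sum to at most

$$
ca\,\rho(D+t)\sum_{k\ge1}2^{-k}(3k)^{2/\alpha}.
$$

Finally, $f_k\to f$ almost surely and in mean, because $\sum_kE|f-f_k|<\infty$. ∎

The classes below are either finite or continuous in a finite-dimensional parameter for each of finitely many groups. Countable dense subclasses therefore suffice.

We have $\|\xi\xi'\|_{[\alpha/2]}\le2^{2/\alpha}\|\xi\|_{[\alpha]}\|\xi'\|_{[\alpha]}$. Hence, for $u,u',\theta,\theta'$ of bounded norm in the same space $V_C$,

$$
\|u\{Y-b'(\theta)\}-u'\{Y-b'(\theta')\}\|_{[\alpha/2]}\le c(\|u-u'\|+\|\theta-\theta'\|).\tag{A4}
$$

Set $D=m+H+t$ and $\delta=\rho(D)$. By hypothesis, $\delta$ is as small as required when $c_2$ is large, and $\delta^2\le4D^{2/\alpha}/n$.

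*Step 1: localization.* The unit ball of $V_C$ has an $\eta$-net of size at most $(3/\eta)^{m+1}$. By (A4) and Lemma A1, with probability at least $1-e^{-t}$,

$$
|(E_n-E)[u\{Y-b'(\theta)\}]|\le c'\delta
$$

for a constant $c'$, all $C\in\mathcal C$, and all $u,\theta\in V_C$ with $\|u\|\le1$ and $\|\theta\|\le R+1$.

Let $\varrho=2c'\delta/\nu\le1$. For a unit vector $u\in V_C$, the derivative of the empirical criterion at $\bar\theta_C+\varrho u$ in direction $u$ is at least $\nu\varrho-c'\delta>0$. By convexity, $\hat\theta_C$ exists and every minimizer satisfies $\|\hat\theta_C-\bar\theta_C\|\le\varrho$.

*Step 2: linearization.* For $j\in C\in\mathcal C$ and $v\in V_C$ with $\|v\|\le\varrho$, let

$$
f_{C,j,v}=w_{C,j}\{b'(\bar\theta_C+v)-b'(\bar\theta_C)\}.
$$

This function vanishes at $v=0$ and is $c$-Lipschitz in $v$ for the norm $\|\cdot\|_{[\alpha/2]}$. Lemma A1, with nets of radius $2^{-k}\varrho$, shows that with probability at least $1-e^{-t}$,

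$$
\sup_{C,j,v}|(E_n-E)f_{C,j,v}|\le c\varrho\delta\le c\delta^2.
$$

By (3) and Condition 1,

$$
|Ef_{C,j,v}-v_j|\le\tfrac L2E(|w_{C,j}|v^2)\le c\delta^2.
$$

At $v=\hat\theta_C-\bar\theta_C$, the sample score equation in direction $w_{C,j}$ reads $E_nf_{C,j,v}=E_n\psi_{C,j}$. Therefore

$$
\max_{C\in\mathcal C,\ j\in C}|\hat\beta_j(C)-\bar\beta_j(C)-E_n\psi_{C,j}|\le cD^{2/\alpha}/n.\tag{A5}
$$

*Step 3: the linear term.* We may discard members of $T$ that lie in no candidate group, so that $\log|T|\le H+\log m$. Fix $j\in T$. By (A2), $E\psi_{C,j}=0$.

By Theorem 1 and (A4), the class $\{\psi_{C,j}:j\in C\in\mathcal C\}$ satisfies the hypothesis of Lemma A1 with entropy parameter $cm\log(e\Lambda)$. It also does so with parameter $H$, on taking $f_k=f$ for $k\ge1$. Replace $t$ by $t+\log|T|$ and take a union bound over $j$. With probability at least $1-e^{-t}$,

$$
\max_{C\in\mathcal C,\ j\in C\cap T}|E_n\psi_{C,j}|\le c\rho(D'),\qquad D'=\min\{H,m\log(e\Lambda)\}+\log|T|+t.
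$$

Since $D'\le2D$, combining this with (A5) proves (i).

Under (2), Lemma 1(ii) shows that each active $j$ has $|\bar\beta_j\{C_k(j)\}|\ge c_0n^{-\kappa}/c_1$ for some $k$. This proves (ii). In (iii), each selected $j$ has $|\bar\beta_j\{C_k(j)\}|\ge\gamma/2$ for some $k$, and Lemma 1(iii) bounds the number of such indices. ∎

### A.4. Proof of Theorem 3

Let $X_k=aX_1+\sigma Z_k$ for $3\le k\le N_0+2$, where $\sigma^2=1-a^2$. The variables $X_1$, $X_2$, the $Z_k$ and all remaining covariates are independent standard normal. We use Design I if $(m\log\Lambda_n/n)^{1/2}\ge(m\log p)/n$, and Design II otherwise. The numbers $f_0$ and $g_0$ below will define the grouping rule.

| Design | $a^2$ | $N_0$ | $f_0$ | $g_0$ |
|---|---|---|---|---|
| I | $1/(45m)$ | $\lceil14m\Lambda_n\rceil$ | $2an^{1/2}/3$ | $\sigma(\log\Lambda_n)^{1/2}$ |
| II | $0$ | $p-2$ | $\{(\log p)/8\}^{1/2}$ | $\{(\log p)/8\}^{1/2}$ |

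Design I is a variant of the designs used for lower bounds by Berk et al. (2013) and Bachoc et al. (2018).

In both designs, $\Lambda\le2+N_0a^2\le\Lambda_n$. For a vector $u$ with at most $m$ nonzero entries, and with sums over $3\le k\le N_0+2$,

$$
\Big(u_1+a\sum u_k\Big)^2+\sigma^2\sum u_k^2\ge\frac{u_1^2}{2}+(\sigma^2-ma^2)\sum u_k^2.
$$

This proves the lower eigenvalue bound.

Since $X_2$ is independent of the other covariates, $\bar\beta_j(C)=\beta_j$ for $j\in\{1,2\}\cap C$. In the linear model, $\Gamma_j(C)$ equals $\bar\beta_j(C)$ times the squared distance from $X_j$ to $V_{C\setminus\{j\}}$. This proves (i).

*Choice of the group.* Let $x_k$ be the centred data columns, and let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $x_1,x_2$. For $3\le k\le N_0+2$, write

$$
x_k=f_ke_1+g_ke_2+W_k,\qquad f_k=a\|x_1\|+\sigma\zeta_k,\quad g_k=\sigma\zeta_k',
$$

where $W_k$ is orthogonal to $e_1$ and $e_2$. Given $x_1$ and $x_2$, the variables $\zeta_k,\zeta'_k$ are independent standard normal. The vectors $W_k/\sigma$ are independent of them and of each other, and are standard normal in a space of dimension $n-3$.

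Call $k$ *good* if $f_k\in[f_0,2f_0]$ and $g_k\in[g_0,2g_0]$. This property is determined by the sample covariance matrix. Integrating the normal density over $[x,2^{1/2}x]$ gives

$$
\operatorname{pr}(x\le\zeta_k\le2x)\ge e^{-x^2}/7\qquad(x\ge1).
$$

In Design I, all $f_k$ lie in $[f_0,2f_0]$ with probability tending to one, because $\log p=o(a^2n)$. The number of indices with $g_k\in[g_0,2g_0]$ is binomial with mean at least $2m$. In Design II, the number of good indices is binomial with mean at least $(p-2)p^{-1/4}/49\ge2m$ for large $n$. In either design, there are at least $m$ good indices with probability tending to one.

Let $C$ consist of index 1 and the first $q$ good indices, where $1\le q\le m-1$ may depend on the pairs $(f_k,g_k)$. Let $f$, $g$ and $W$ collect the corresponding components, and put $G=(W^{\mathrm T}W)^{-1}$. The selection does not involve the $W_k$. Since $m=o(n)$ and $\sigma\to1$, it follows that $nG=I+o_p(1)$ in operator norm.

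*The fitted coefficient.* Regressing $e_2$ on $e_1$ and the $q$ selected columns amounts to minimizing

$$
(z+f^{\mathrm T}u)^2+(1-g^{\mathrm T}u)^2+\|Wu\|^2
$$

over $(z,u)$. The coefficient of $e_1$ is therefore

$$
z=-\frac{f^{\mathrm T}Gg}{1+g^{\mathrm T}Gg}=-\{1+o_p(1)\}\frac{f^{\mathrm T}g}{n}.
$$

The last equality uses $\|f\|\|g\|\le4f^{\mathrm T}g$ and $\|g\|^2=O(m\log p)=o(n)$.

Next, $x_2^{\mathrm T}e_1=O_p(1)$ and $x_2^{\mathrm T}e_2/\|x_1\|\to1$ in probability. Given the covariates, the contribution of $\epsilon$ to $\hat\beta_1(C)$ has mean zero and variance

$$
\frac{1+f^{\mathrm T}(W^{\mathrm T}W+gg^{\mathrm T})^{-1}f}{\|x_1\|^2}\le\frac{1+f^{\mathrm T}Gf}{\|x_1\|^2}=O_p(n^{-1}),
$$

because $\|f\|^2=O(n)$. Thus

$$
\hat\beta_1(C)=n^{-\kappa}-\{1+o_p(1)\}f^{\mathrm T}g/n+O_p(n^{-1/2}).\tag{A6}
$$

*Proof of (ii).* For $q=m-1$,

$$
f^{\mathrm T}g/n\ge c^{-1}\max\{(m\log\Lambda_n/n)^{1/2},\ (m\log p)/n\},\tag{A7}
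$$

which is of larger order than $n^{-1/2}$.

For the remaining term of $\varepsilon_n$, note that at least $p/2$ covariates are independent of each other and of $Y$. For these, $\bar\beta_k(\{k\})=0$ and $\hat\beta_k(\{k\})=\|y\|\zeta''_k/\|x_k\|^2$, where $y$ is the centred response and the $\zeta_k''$ are independent standard normal. With probability tending to one, $\|y\|^2\ge n$, $\max_k\|x_k\|^2\le2n$ and $\max_k\zeta''_k\ge(\log p)^{1/2}$. This proves (ii).

*Proof of (iii).* Choose the smallest $q$ with $f^{\mathrm T}g/n\ge n^{-\kappa}$. By (A7), it exists with probability tending to one. The overshoot is at most

$$
4f_0g_0/n=O\{(\log p/n)^{1/2}\}=o(n^{-\kappa}).
$$

Complete $C$ to a partition using singletons, and use only singletons if the construction fails. By (A6), the statistic for the active covariate $X_1$ is $o_p(n^{-\kappa})$. ∎

### A.5. Proof of Theorem 4(i)

For any spatial scheme, condition on the partitions and apply Theorem 2(i) with $H\le\log(Kp)$. This gives

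$$
\max_{j,k}|\hat\beta_j\{C_k(j)\}-\bar\beta_j\{C_k(j)\}|=o_p(n^{-\kappa}).\tag{A8}
$$

*Step 1: groups containing a neighbourhood.* Suppose that $\mathcal B(j)\subset C$, and put $\xi_j=X_j-E(X_j\mid X_{-j})$. By (A2), for every $u\in V_{C\setminus\{j\}}$,

$$
\Gamma_j(C)=E[(X_j-u)\{Y-b'(\bar\theta_{C\setminus\{j\}})\}].
$$

Choose $u$ as in Condition 4. Since $\xi_j$ is orthogonal to functions of $X_{-j}$, we obtain $\Gamma_j(C)=E(\xi_jY)+o(n^{-\kappa})$ uniformly in $j$ and $C$.

With $\theta^\circ=E(\theta^*\mid X_{-j})=\theta^*-\beta_j\xi_j$,

$$
E(\xi_jY)=E[\xi_j\{b'(\theta^*)-b'(\theta^\circ)\}]=\beta_j\int_0^1E\{b''(\theta^\circ+z\beta_j\xi_j)\xi_j^2\}\,dz .
$$

The argument of $b''$ has norm at most $B$. Also $\|\xi_j\|_4\le2B_4$ and $\|\xi_j\|^2\ge\phi$, so (A1) bounds the integral below by a positive constant. By Lemma 1(ii), for large $n$, $|\bar\beta_j(C)|\ge n^{-\kappa}/c$ if $j$ is active, while $\bar\beta_j(C)=o(n^{-\kappa})$ uniformly over inactive $j$.

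In view of (A8), it remains to construct a scheme under which, with probability tending to one, every active $j$ has $\mathcal B(j)\subset C_k(j)$ for some $k$.

*Step 2: the scheme.* We combine the shifted cubical covers familiar from dimension theory with a random shift, as in Hochbaum & Maass (1985). Sites are adjacent if their maximum-norm distance is one.

Let $w=2rK$ and $w_0=(K-1)w$. For $k=1,\dots,K$, let $\mathcal P_k$ be the partition of $\mathbb Z^{K-1}$ into cubes of side $w$, shifted by $2rk$ in every coordinate. For $K=1$, this space is a single point. Each integer interval $[x-r,x+r]$ is cut by exactly one of the $K$ grids. As there are $K-1$ coordinates, every ball of radius $r$ lies in a cube of some $\mathcal P_k$.

Take an integer $\ell>2w_0$, and let $S$ be uniform on $\{0,\dots,\ell-1\}^d$. Let $h_i(j)$ be the distance from $j_i+S_i$ to $\ell\mathbb Z$, with ordered values $h_{(1)}\le\dots\le h_{(d)}$. Put $\pi=(h_{(1)},\dots,h_{(K-1)})$.

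In $\mathcal G_k$, the sites with $h_{(K)}\le w_0$ are singletons. The other groups are the connected components of the sets

$$
\{j:h_{(K)}(j)>w_0,\ \pi(j)\in P\},\qquad P\in\mathcal P_k.\tag{A9}
$$

The ordered values are 1-Lipschitz in $j$. Hence $h_{(K)}(j)>w_0+r$ implies that $\mathcal B(j)\subset C_k(j)$ for some $k$.

*Step 3: group sizes and coverage.* The $K-1$ sides of $P$ contain at most $w_0$ integers in total, so they all omit some $a\in\{0,\dots,w_0\}$. On the set (A9), no $h_i$ equals $a$. Every coordinate thus avoids a residue class modulo $\ell$, and each component lies in a cube of side $\ell$. Such a cube contains at most $(2dw)^{K-1}\ell^{d+1-K}$ sites with $\pi(j)\in P$.

Choose the largest $\ell$ for which this number is at most $m$. Then $\ell/r$ is of order $(m/r^d)^{1/(d+1-K)}$, which diverges, so $\ell>2w_0$ for large $n$. The probability that some active site has $h_{(K)}\le w_0+r$ is at most

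$$
s\,2^d\left(\frac{2w_0+2r+1}{\ell}\right)^K\le c\,(m^*/m)^{K/(d+1-K)}\to0.\qquad\blacksquare
$$

### A.6. Proof of Theorem 4(ii)

The following lemma is due to Karasev (2013) and Matdinov (2013) when $U$ is empty. We follow Karasev's filling argument, which builds on work of Gromov, and keep separate account of the uncoloured sites.

**Lemma A2.** *Let $1\le K\le d$. Colour the sites of $\{1,\dots,\ell\}^d$ outside a set $U$ with $K$ colours, so that every monochromatic component has at most $\mu$ sites. Then, for a constant $c_d$ depending only on $d$,*

$$
\ell^d\le c_d(\mu\ell^{K-1}+|U|\ell^K).
$$

*Proof.* Work with cochains modulo 2 on the cubical complex with these vertices. Write $\delta$ for the coboundary, and $|z|$ for the number of faces on which $z$ is nonzero.

We first show, by induction on $d$, that every cocycle $z$ of positive degree equals $\delta y$ for some $y$ with $|y|\le d\ell|z|$. The case $d=0$ is trivial. Choose a slice $\{x_d=t\}$ on which the restriction $z_t$ has $|z_t|\le|z|/\ell$. On a face $e\times\{u\}$, let $y_1$ be the sum of $z(e\times[v,v+1])$ over the unit intervals between $t$ and $u$. Set $y_1=0$ on faces that extend in the last direction. Then $|y_1|\le\ell|z|$.

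Since $\delta z=0$, the cochain $z+\delta y_1$ consists of one copy of $z_t$ in each slice. By induction, $z_t=\delta y'$ with $|y'|\le(d-1)|z|$. Adding one copy of $y'$ in each slice to $y_1$ gives the required $y$.

Now label each coloured vertex by its component, and each vertex of $U$ by $*$. Take the standard triangulation of the cubical complex without new vertices. For a set $\sigma$ of $i+1$ labels, let $z_\sigma$ assign to each $i$-face the parity of the number of its $i$-simplices with label set $\sigma$.

An $(i+1)$-simplex has an odd number of facets with label set $\sigma$ exactly when its own label set is $\sigma\cup\{a\}$ for some $a\notin\sigma$. Facets interior to a face are counted twice. Hence

$$
\delta z_\sigma=\sum_{a\notin\sigma}z_{\sigma\cup\{a\}}.
$$

The vertices of a simplex are mutually adjacent, so $z_\sigma=0$ if $\sigma$ contains more than $K$ labels other than $*$.

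Set $y_\sigma=0$ for $|\sigma|>K+1$. By downward induction on $|\sigma|$, define

$$
x_\sigma=z_\sigma+\sum_{a\notin\sigma}y_{\sigma\cup\{a\}},
$$

and, if $|\sigma|\ge2$, choose $y_\sigma$ with $\delta y_\sigma=x_\sigma$ and $|y_\sigma|\le d\ell|x_\sigma|$. This is possible because

$$
\delta x_\sigma=\sum_{a\notin\sigma}\ \sum_{a'\notin\sigma\cup\{a\}}y_{\sigma\cup\{a,a'\}}=0,
$$

each term occurring twice.

Each $x_{\{a\}}$ is a cocycle of degree zero, and so is constant. Since $\sum_ax_{\{a\}}=\sum_az_{\{a\}}=1$, one of these constants equals 1. For that label,

$$
\ell^d=|x_{\{a\}}|\le\sum_{\sigma\ni a}(|\sigma|-1)!\,(d\ell)^{|\sigma|-1}|z_\sigma|.
$$

Each vertex lies in a bounded number of simplices, and each simplex is counted by at most one $\sigma$. The nonzero terms with $*\notin\sigma$ have $|\sigma|\le K$ and contribute at most $c_d\mu\ell^{K-1}$. Those with $*\in\sigma$ have $|\sigma|\le K+1$ and contribute at most $c_d|U|\ell^K$. ∎

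*Step 1: neighbourhoods cut by every partition.* Tile the lattice by cubic blocks of side $h=\lfloor r/3\rfloor$, ignoring incomplete blocks. For an interior block $x$, let $x^+$ be the union of the $3^d$ blocks equal or adjacent to $x$. Its diameter is less than $r$.

Given the partitions, assign colour $k$ to $x$ if some group of $\mathcal G_k$ omits fewer than $h^d/2$ sites of $x^+$, using the smallest such $k$. That group contains more than half of every block in $x^+$. Adjacent blocks of the same colour therefore have the same group, and monochromatic components contain at most $\mu=2m/h^d$ blocks.

Let $\ell$ be the smallest positive integer with $\ell^{d+1-K}\ge2c_d\mu$. By Lemma A2, in any cube of $\ell^d$ interior blocks, the uncoloured fraction is at least $\ell^{-K}/(2c_d)$. The assumptions $s\to\infty$ and $m/m^*\to0$ give $s\ell^{-K}\to\infty$.

Since $\log p/\log n\to\infty$, the lattice contains $s'=\lfloor s/(K+1)\rfloor$ such cubes that remain disjoint when enlarged by one layer of blocks. Independently in each cube, choose a uniform block $x$ and then independent uniform sites $j_0,\dots,j_K$ in $x^+$. Call the tuple *hidden* if $j_k\notin C_k(j_0)$ for all $k=1,\dots,K$.

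If $x$ is uncoloured, the tuple is hidden with conditional probability at least $(2\cdot3^d)^{-K}$. Hence no tuple is hidden with probability at most $\exp(-s'\ell^{-K}/c)\to0$. By averaging, there is a nonrandom choice of tuples for which some tuple is hidden with probability tending to one under the scheme.

*Step 2: the model.* List the distinct sites of each tuple as $i_0=j_0,i_1,\dots,i_q$. Give the corresponding Gaussian covariates the tridiagonal covariance matrix $\Sigma_0$ with diagonal entries 1 and adjacent entries $1/4$. Different tuples and all remaining covariates are independent. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and Condition 4 holds with zero approximation error.

By the cofactor formula, the last column $v$ of $\Sigma_0^{-1}$ has no zero entry. Give the tuple the coefficients $n^{-\kappa}v/\min_i|v_i|$, and set the intercept and all other coefficients to zero. Then Condition 5 holds, and $\|\theta^*\|^2\le csn^{-2\kappa}\le c$. Conditions 1–3 hold for logistic regression and for linear regression with standard normal errors. Moreover, $\operatorname{cov}(X_{i_l},\theta^*)=0$ for $l<q$.

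Suppose that a group $C$ contains $i_0$ and omits some $i_l$. Put $A=C\cap\{i_0,\dots,i_{l-1}\}$. The Gaussian vector $X_A$ is uncorrelated with $(X_{C\setminus A},\theta^*)$, and is therefore independent of $(X_{C\setminus A},Y)$. So $\bar\theta_{C\setminus A}$ solves the score equations for $C$, and $\bar\beta_{i_0}(C)=0$.

The first site of a hidden tuple is thus active, yet its population coefficient is zero in all $K$ partitions. By (A8), it is discarded with probability tending to one. ∎

## References

Bachoc, F., Blanchard, G. & Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Statist.* **12**, 3736–57.

Barut, E., Fan, J. & Verhasselt, A. (2016). Conditional sure independence screening. *J. Am. Statist. Assoc.* **111**, 1266–77.

Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802–37.

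Cho, H. & Fryzlewicz, P. (2012). High dimensional variable selection via tilting. *J. R. Statist. Soc.* B **74**, 593–622.

Elenberg, E. R., Khanna, R., Dimakis, A. G. & Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *Ann. Statist.* **46**, 3539–68.

Fan, J. & Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc.* B **70**, 849–911.

Fan, J. & Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* **38**, 3567–604.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. & Li, Y. (2019). Covariance-insured screening. *Comp. Statist. Data Anal.* **132**, 100–14.

Hochbaum, D. S. & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. Assoc. Comp. Mach.* **32**, 130–6.

Kang, J., Hong, H. G. & Li, Y. (2017). Partition-based ultrahigh-dimensional variable screening. *Biometrika* **104**, 785–800.

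Karasev, R. N. (2013). An analogue of Gromov's waist theorem for coloring the cube. *Discrete Comp. Geom.* **49**, 444–53.

Kleitman, D. J. & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41**, 167–72.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. & Zhao, L. (2023). Uniform-in-submodel bounds for linear regression in a model-free framework. *Economet. Theory* **39**, 1202–48.

Kuchibhotla, A. K. & Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. *Info. Infer.* **11**, 1389–456.

Liang, F., Xue, J. & Jia, B. (2022). Markov neighborhood regression for high-dimensional inference. *J. Am. Statist. Assoc.* **117**, 1200–14.

Matdinov, M. (2013). Size of components of a cube coloring. *Discrete Comp. Geom.* **50**, 185–93.
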